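\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\los}{\text{\textsc{LeadingOnes}}\xspace}
\newcommand{\bval}{\text{\textsc{BinVal}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1}:}

\title{Tight Runtime Analysis of the Population-Based Incremental Learning Algorithm on LeadingOnes and BinVal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-Based Incremental Learning (PBIL) draws $\lambda$ samples from a product distribution and moves this distribution, at rate $\eta$, towards the best $\mu$ of them. The choice $\eta=1$ gives the UMDA. Lehre and Nguyen (PPSN 2018) bounded the expected optimisation time on \los and \bval by $\Oh(n\lambda\log\lambda+n^2)$, under conditions that force $\eta>1/e$. We prove tight bounds for every $\eta\in(0,1]$. They hold when $K:=\mu/\eta$ is at least logarithmic in $n$ and the ratio $\lambda/\mu$ is bounded and exceeds an explicit threshold, which tends to $e$ as $\mu$ grows. On \los the expected time is $\Theta(n^2+nK\log K)$ for $K\le c_1n\ln\ln n$, and it drops to $\Theta(nK)$ for $c_2n\ln\ln n\le K\le e^{n/10}$, where $c_1,c_2$ are constants. The lower bound refutes a conjecture of Doerr and Krejca on the UMDA. On \bval the expected time is $\Theta(nK)$ throughout, which improves the best known guarantee for the PBIL and the UMDA from $\Oh(n^2)$ to $\Oh(n\log n)$.
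\end{abstract}

\noindent\textbf{\textit{Index terms---}} Population-based incremental learning, UMDA, LeadingOnes, BinVal, Runtime analysis, Genetic drift, Lower bounds

\section{Introduction}

An estimation of distribution algorithm (EDA) keeps a probability distribution over the search space and repeatedly adjusts it towards the better ones among its own samples. In a \emph{univariate} EDA this distribution is a product of $n$ marginals, one for each bit. The PBIL \cite{Baluja} is a basic example. It selects the $\mu$ best of $\lambda$ samples and moves each marginal a fraction $\eta$ of the way to the frequency of ones among them. It contains the Univariate Marginal Distribution Algorithm (UMDA, $\eta=1$) \cite{MP} and the iteration-best max-min ant system ($\mu=1$) \cite{NSW}.

For the UMDA, Dang and Lehre \cite{DL} obtained the expected optimisation time $\Oh(n\lambda\log\lambda+n^2)$ on \los when $\lambda=\Omega(\log n)$ and $\lambda\ge(1+\delta)e\mu$. The same bound holds on \bval \cite{DLN}. Lehre and Nguyen \cite{LN19} gave the lower bound $\Omega(n\lambda/\log(\lambda-\mu))$ on \los, and showed that the time is $e^{\Omega(\mu)}$ if $\mu\ge c\log n$ and $\lambda/\mu$ is a constant below $e$. Doerr and Krejca \cite{DK} determined the order $\Theta(n\lambda/\log(\lambda/\mu))$, with high probability, for $\mu\ge128n\ln n$. Such a large $\mu$ suppresses \emph{genetic drift}, the random motion of marginals that receive no fitness signal. For all $\lambda=\Omega(\log n)$ they conjectured \cite[Section~5]{DK} the bound
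\begin{equation}\label{eq:conj}
\Oh\Big(\lambda\Big(n+\frac{n}{e^{\mu/n}}\Big(\frac n\lambda+\log\min\{\mu,n\}\Big)\Big)\Big).
\end{equation}

Less is known when $\eta<1$. Wu, Kolonko and M\"ohring \cite{WKM} proved the bound $\Oh(n^{2+\eps})$ on \los for $\lambda=n^{1+\eps}$ and $\eta=\Omega(1)$. The work closest to ours is that of Lehre and Nguyen \cite{LN18} (see also \cite{LN21}). They proved the bound $\Oh(n\lambda\log\lambda+n^2)$ on both functions for $\lambda=\Omega(\log n)$ and a constant $\gamma_0=\mu/\lambda$ satisfying
\begin{equation}\label{eq:old}
\gamma_0\le\frac{\eta^{\lceil\xi\rceil+1}}{(1+\delta)e},\qquad\text{where }\xi=\frac{\ln p_0}{p_0-1}\text{ and }p_0=\frac{\gamma_0}{1+\eps}.
\end{equation}
Since $\xi>\ln(1/\gamma_0)$, this condition can hold only if $\eta>1/e$. We know of no subquadratic bound for the standard PBIL or UMDA on \bval. Time $\Oh(n\log n)$ is known there for the significance-based compact GA \cite{sig}, which stores a history of samples.

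Our results are expressed in terms of the \emph{effective population size} $K:=\mu/\eta$. Let $H_k$ be the $k$-th harmonic number. Suppose that $\lambda/\mu$ is bounded, that $H_\lambda-H_\mu\ge1+\delta$ for a constant $\delta>0$, and that $c\ln n\le K\le e^{n/10}$. Then for every $\eta\in(0,1]$, possibly depending on $n$, the expected optimisation time is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Function & Range & Expected time & \\
\hline
\los & $K\le c_1n\ln\ln n$ & $\Theta(n^2+nK\log K)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\los & $K\ge c_2n\ln\ln n$ & $\Theta(nK)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\bval & all $K$ & $\Theta(nK)$ & Theorem~\ref{thm:binval}\\
\hline
\end{tabular}
\end{center}
The restriction $K\le e^{n/10}$ is used only for lower bounds.

There are three contributions. First, the upper bounds on \los cover every setting allowed by \eqref{eq:old}, remove the restriction on $\eta$, and admit constant population sizes. They save a factor $\log\lambda$ over \cite{LN18} once $K\ge c_2n\ln\ln n$. Even for the UMDA, this saving was known only from $\mu=\Omega(n\log n)$ onwards. Second, the matching lower bounds show that the logarithmic factor is real up to $K=c_1n\ln\ln n$, so that \eqref{eq:conj} is false. Third, \bval turns out to be easier than \los, by a factor of order $n/\log n$ at the best parameter values. The proofs work directly with the marginals and do not use the level-based theorem.

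Section~\ref{sec:prelim} defines the algorithm and describes its selection step by a single random variable. Section~\ref{sec:lo} treats \los and Section~\ref{sec:bv} treats \bval. Section~\ref{sec:concl} lists what remains open. The Appendix proves an estimate on genetic drift.

\section{Preliminaries}\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$, $(j,k]:=\{j+1,\dots,k\}$ and $y^+:=\max\{y,0\}$. A \emph{model} is a vector $p\in[1/n,1-1/n]^n$. A sample from $p$ is a string $x\in\{0,1\}^n$ with independent bits and $\Pr(x_i=1)=p_i$. Put $d_i:=1-p_i$ and $m_i:=\min\{p_i,d_i\}$, and for $I\subseteq[n]$ let
\[
W_I:=\sum_{i\in I}p_i,\qquad D_I:=\sum_{i\in I}d_i,\qquad M_I:=\sum_{i\in I}m_i,\qquad q_j:=\prod_{i\le j}p_i .
\]
A superscript $(t)$ refers to generation $t$, and a prime to the next generation.

\subsection{Two problems}

The functions to be maximised are
\[
\los(x):=\sum_{i=1}^n\prod_{j=1}^ix_j\qquad\text{and}\qquad\bval(x):=\sum_{i=1}^n2^{n-i}x_i .
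\]
Both are non-decreasing in every bit and have the unique optimum $1^n$. The letter $f$ always denotes one of the two.

\subsection{Population-Based Incremental Learning}

The PBIL with margins starts from $p^{(0)}=(1/2,\dots,1/2)$. In each generation it draws $\lambda$ independent samples from the current model and selects the $\mu$ fittest, $x^{(1)},\dots,x^{(\mu)}$, breaking ties uniformly at random. It then sets
\[
\tilde p_i:=(1-\eta)p_i+\frac1K\sum_{k=1}^\mu x_i^{(k)},\qquad
p_i':=\max\Big\{\frac1n,\min\Big\{1-\frac1n,\tilde p_i\Big\}\Big\},
\]
where $K=\mu/\eta$. As $(1-\eta)/n\le\tilde p_i\le1-(1-\eta)/n$, we have
\begin{equation}\label{eq:clip}
|p_i'-\tilde p_i|\le\eta/n .
\end{equation}
Let $\sigma_i$ be the first generation in which some sample has at least $i$ leading ones. The optimisation time $T$, counted in fitness evaluations, satisfies $\lambda\sigma_n\le T\le\lambda(\sigma_n+1)$.

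Fix constants $R>1$ and $\delta\in(0,1]$. The parameters $\mu,\lambda,\eta$ may depend on $n$, and we use three conditions on them.
\begin{itemize}
\item[\textbf{(A1)}] $\mu<\lambda\le R\mu$.
\item[\textbf{(A2)}] $H_\lambda-H_\mu\ge1+\delta$.
\item[\textbf{(A3)}] $K\ge c\ln n$ for a sufficiently large constant $c=c(R,\delta)$.
\end{itemize}
All constants, including those in asymptotic notation, depend only on $R$ and $\delta$, and $n$ is sufficiently large. By (A1), $\lambda/\eta=\Theta(K)$.

Condition (A2) holds, for example, for $\mu=1$, $\lambda=4$ and $\delta=1/12$. Because $H_\lambda-H_\mu\ge\ln\frac{\lambda+1}{\mu+1}$, it also holds for a suitable $\delta$ whenever $\lambda/\mu$ is a constant above $e$ and $\mu$ is large. So the hypotheses of \cite{LN18} imply (A1)--(A3) and $K=\Theta(\lambda)$.

\subsection{The selection cut-off}

Give each sample $x$ an independent tie-breaker $\zeta$, uniform on $[0,1]$, and define its \emph{quantile}
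\[
U:=\Pr\nolimits_{y}\big(f(y)>f(x)\big)+\zeta\,\Pr\nolimits_{y}\big(f(y)=f(x)\big),
\]
where $y$ is a fresh sample. (Describing selection by quantiles is standard; see \cite{IGO}.) Then $U$ is uniform on $[0,1]$, and the algorithm selects the $\mu$ samples of smallest quantile. Let the \emph{cut-off} $A$ be the $(\mu+1)$-th smallest of the $\lambda$ quantiles, and let $Y:=\ln(1/A)$. The law of $A$ does not depend on the model.

Given $A=a$, the selected samples, listed in random order, are independent, and each is distributed as a sample conditioned on $U\le a$. We write $\E_a$ for expectation under this conditional law, and define the \emph{selection differential}
\[
s_i(a):=\E_a[x_i]-p_i .
\]

\begin{lemma}\label{lem:cutoff}
We have $\E[Y]=H_\lambda-H_\mu$ and $\E[e^Y]=\lambda/\mu$. If $\phi$ is $1$-Lipschitz and $0\le\theta\le1/2$, then
\[
\E\exp\big(-\theta\mu(\phi(Y)-\E\phi(Y))\big)\le e^{2\theta^2\mu}.
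\]
\end{lemma}
\begin{proof}
$Y$ is the $(\mu+1)$-th largest of $\lambda$ independent standard exponential variables. By R\'enyi's representation \cite{Renyi}, it has the law of $\sum_{k=\mu+1}^\lambda E_k/k$ with independent standard exponentials $E_k$. This gives both expectations. Let $Y^*$ be an independent copy of $Y$. By Jensen's inequality and symmetry, the left-hand side is at most
\[
\E\cosh\big(\theta\mu(\phi(Y^*)-\phi(Y))\big)\le\E\cosh\big(\theta\mu(Y^*-Y)\big)=\prod_{k=\mu+1}^\lambda\Big(1-\frac{\theta^2\mu^2}{k^2}\Big)^{-1}\le e^{2\theta^2\mu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:select}
The following hold for every model and every $a\in(0,1)$.
\begin{itemize}
\item[(a)] If $g\ge0$, then $\E_a[g(x)]\le\E[g(x)]/a$. If $g$ is non-increasing in every bit, then $\E_a[g(x)]\le\E[g(x)]$. In particular, $s_i(a)\ge0$.
\item[(b)] Let $y\in\{0,1\}^{i-1}$, with $y=1^{i-1}$ if $f=\los$. The samples with prefix $y$ occupy an interval $[l,r]$ of quantiles, and
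\[
s_i(a)\ge\min\{(1-l/a)\,d_i,\ (r/a-1)\,p_i\}.
\]
\item[(c)] $\sum_{i=1}^ns_i(a)\le1/a$.
\end{itemize}
\end{lemma}
\begin{proof}
The conditional law has density $\Pr(U\le a\mid x)/a$ with respect to the model. This density is at most $1/a$ and is non-decreasing in every bit. Harris' inequality \cite{Harris} states that non-decreasing functions of independent bits are non-negatively correlated, and (a) follows.

Next, write $a\,s_i(a)=\sum_{y\in\{0,1\}^{i-1}}c_y$, where
\[
c_y:=\E\big[(x_i-p_i)\,\mathbf 1\{U\le a\text{ and $x$ has prefix }y\}\big].
\]
Each $c_y$ is non-negative, since changing $x_i$ from $0$ to $1$ cannot increase $U$. For $y$ as in (b), the strings with prefix $y$ are consecutive in the fitness order, and those with $x_i=1$ occupy the first fraction $p_i$ of $[l,r]$. Hence $c_y=\min\{(a-l)d_i,(r-a)p_i\}^+$. This proves (b), and shows that $c_y\le(r-l)p_id_i$.

For \bval, choose a string $x^*$ whose quantile interval contains $a$. For \los, let $x^*=1^n$, and note that a bit behind a zero does not affect $U$. In both cases $c_y=0$ unless $y$ is a prefix of $x^*$. Let $P_i$ be the probability of sampling the first $i$ bits of $x^*$. Then $a\,s_i(a)\le P_{i-1}p_id_i\le P_{i-1}-P_i$, and summing over $i$ gives (c).
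\end{proof}

\subsection{Other tools}

We use three standard facts about adapted processes.
\begin{itemize}
\item \emph{Additive drift.} If $\Phi_t\ge0$ and $\E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t]\ge g_t\ge0$ for all $t$, then $\E\sum_tg_t\le\E\Phi_0$.
\item \emph{Maximal inequalities.} A non-negative supermartingale started at $z$ ever reaches $z'>0$ with probability at most $z/z'$ (Ville). A martingale $(S_j)_{j\le n}$ with $S_0=0$ satisfies $\Pr(\max_j|S_j|\ge z)\le\E[S_n^2]/z^2$ (Kolmogorov).
\item \emph{Repeated trials.} If each of $k$ successive events has probability at least $\pi$ given the past, then at least $k\pi/2$ of them occur with probability at least $1-e^{-k\pi/8}$.
\end{itemize}

\section{Runtime Analysis of the PBIL on \los}\label{sec:lo}

As in \cite{DK}, we follow the model while it learns the bits from left to right. For small $\mu$, however, the learned marginals do not stay at the upper border, because selected samples often have zeros there. We therefore first show that a learned prefix is stable in a weaker sense. We then bound the time in which the marginals behind it grow. Sections~\ref{sec:stable} and~\ref{sec:growth} assume (A1)--(A3) and apply to both functions.

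\subsection{Stability of a learned prefix}\label{sec:stable}

By (A2) and continuity, there is a number $b\ge1$ with $\E\min\{Y,b\}=1+\delta/2$. Then $\delta/2\le\E(Y-b)^+\le\E e^{Y-b}\le Re^{-b}$, so $b\le\ln(2R/\delta)$. From now on, let
\[
\eps:=\frac{\delta^2}{3072R^2},\qquad\kappa:=\frac{\delta^3}{2048R},\qquad\beta:=\frac{\eps\kappa}2,
\]
\[
\chi(y):=\min\big\{(y-b-\delta/4)^+,\ (1-6\eps e^y)^+\big\}.
\]
The function $\chi$ is $1$-Lipschitz with values in $[0,1]$, and
\begin{equation}\label{eq:kappa}
\E\chi(Y)\ge\kappa .
\end{equation}
To see this, note that $\E(Y-b-3\delta/8)^+\ge\delta/8$ and $\E Y^2\le2\E e^Y\le2R$. The Cauchy--Schwarz inequality gives $\Pr(Y\ge b+3\delta/8)\ge\delta^2/(128R)$. Markov's inequality gives $\Pr(6\eps e^Y>1/2)\le\delta^2/(256R)$. So $\chi(Y)\ge\delta/8$ with probability at least $\delta^2/(256R)$.

\begin{definition}
A model is \emph{$j$-settled} if $D_{[j]}\le b+3\eps$ and $d_i\le2\eps$ for all $i\le j$. It is \emph{$j$-safe} if $D_{[j]}\le b+4\eps$ and $d_i\le3\eps$ for all $i\le j$. Position $i$ is \emph{exposed} if $s_i(A)\ge\chi(Y)\,m_i$ for every value of $A$.
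\end{definition}

\begin{lemma}\label{lem:exposed}
In a $j$-safe model, $q_j\ge e^{-b-\delta/8}$ and all positions $i\le j+1$ are exposed. If $f=\bval$, then so is every position $i>j$ with $M_{(j,i-1]}\le6\eps$.
\end{lemma}
\begin{proof}
From $-\ln(1-d)\le d/(1-d)$ we get
\[
-\ln q_j\le\frac{b+4\eps}{1-3\eps}\le b+8b\eps\le b+\frac\delta8 .
\]
Let $i>j$ with $M_{(j,i-1]}\le6\eps$, where $i=j+1$ if $f=\los$. Let $y$ consist of $1^j$, followed by a most likely value at each position of $(j,i-1]$. Its interval $[l,r]$ lies in $[0,q_j]$ and has length at least $(1-6\eps)q_j$. Thus $l\le6\eps$ and $r\ge e^{-b-\delta/4}$. It follows that $1-l/A\ge1-6\eps e^Y$ and $r/A-1\ge Y-b-\delta/4$. Lemma~\ref{lem:select}(b) and $s_i\ge0$ now show that $i$ is exposed. For $i\le j$, apply this to the same model, which is also $(i-1)$-safe.
\end{proof}

By \eqref{eq:clip}, the margins can raise $D_I$ by $\eta|I|/n$ in one generation. The next definition says that selection outweighs this loss when $D_I$ exceeds a level $h$.

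\begin{definition}
A model is \emph{$(I,h)$-contracting} if $D_I\le b+1$ and there is a $1$-Lipschitz function $\phi$ such that $\E\phi(Y)\ge|I|/n+\beta$ and, for every value of $A$,
\[
\sum_{i\in I}s_i(A)\ge\phi(Y)-(h-D_I)^+ .
\]
\end{definition}

\begin{lemma}\label{lem:contract}
(a) A $j$-safe model is $([j],b)$-contracting.
(b) If $|I|\le\beta n$, $D_I\le1/2$ and all positions in $I$ are exposed, then the model is $(I,\eps)$-contracting.
\end{lemma}
\begin{proof}
(a) Let $\phi(y):=(1-3\eps)\min\{y,b\}-3\eps$. Then $\E\phi(Y)\ge1+\delta/4\ge1+\beta$. Let $k\in\{0,\dots,j\}$ be maximal with $q_k\ge A$. A sample of quantile below $A$ has at least $k$ leading ones, so $\sum_{i\le j}s_i(A)\ge D_{[k]}$. If $k=j$, this is at least $b-(b-D_{[j]})^+$, and $b\ge\phi(Y)$. If $k<j$, then $Y<-\ln q_{k+1}\le(D_{[k]}+3\eps)/(1-3\eps)$, so $D_{[k]}\ge\phi(Y)$.

(b) Here $m_i=d_i$ on $I$. Hence $\sum_{i\in I}s_i(A)\ge\chi(Y)D_I\ge\eps\chi(Y)-(\eps-D_I)^+$. By \eqref{eq:kappa}, the function $\phi:=\eps\chi$ has $\E\phi(Y)\ge2\beta$.
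\end{proof}

We turn contraction into a bound on whole trajectories by an exponential-moment argument in the style of Hajek \cite{Hajek}. Let $N:=\lceil n^4/\eta\rceil$. Call a run \emph{regular} if the following holds for all times $0\le t_0\le t\le N$, both levels $h\in\{\eps,b\}$, and all sets of the form $I=\{i\in(j,k]:p_i^{(t_0)}>1/2\}$: if the models at times $t_0,\dots,t-1$ are $(I,h)$-contracting, then
\begin{equation}\label{eq:regular}
D_I^{(t)}\le\max\big\{h,\ D_I^{(t_0)}-\beta\eta(t-t_0)/2\big\}+\eps .
\end{equation}

\begin{lemma}\label{lem:regular}
From any initial model, the run is regular with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
Consider one generation from an $(I,h)$-contracting model, and let
\[
\Gamma:=D_I'-\max\{D_I,h\}+\beta\eta/2 .
\]
Let $Z$ count the zeros of a sample in $I$, and let $Z_1,\dots,Z_\mu$ be its values on the selected samples. We have $\E_AZ=D_I-\sum_{i\in I}s_i(A)$. The update rule, \eqref{eq:clip} and $K\ge\mu$ therefore give
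\[
K\Gamma\le\sum_{k=1}^\mu(Z_k-\E_AZ)-\mu\big(\phi(Y)-\E\phi(Y)\big)-\frac{\beta\mu}2 .
\]
By Lemma~\ref{lem:select}(a), $\E_Ae^Z\le\E e^Z\le e^{2b+2}$. For $0<\alpha\le1/2$ we have $e^{\alpha Z}\le1+\alpha Z+\alpha^2e^Z$, and so $\E_Ae^{\alpha(Z-\E_AZ)}\le\exp(\alpha^2e^{2b+2})$. The $Z_k$ are independent given $A$. Together with Lemma~\ref{lem:cutoff}, this yields
\[
\E e^{\alpha K\Gamma}\le\exp\big(\mu(\alpha^2e^{2b+2}+2\alpha^2-\alpha\beta/2)\big)\le1
\]
for a sufficiently small constant $\alpha>0$.

Now fix $t_0,j,k,h$ and condition on the run up to time $t_0$, which determines $I$. For $s\ge t_0$, let $\Gamma_s$ be as above if $p^{(s)}$ is $(I,h)$-contracting, and $\Gamma_s:=0$ otherwise. For $t_0\le t_1\le t$, Markov's inequality gives $\Pr(\sum_{s=t_1}^{t-1}\Gamma_s>\eps)\le e^{-\alpha\eps K}$. Since $1/\eta\le K$, there are $\Oh(n^{14}K^3)$ choices of $(t_0,t_1,t,j,k,h)$. By (A3), all these sums are at most $\eps$ with probability at least $1-n^{-2}$.

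On this event the run is regular. Indeed, let $t_1$ be the last time in $\{t_0,\dots,t-1\}$ at which $D_I\le h$, or $t_1:=t_0$ if there is none. The sum from $t_1$ to $t-1$ telescopes and gives \eqref{eq:regular}.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $t_*:=\lceil6\eps/(\beta\eta)\rceil$. Suppose that a regular run is $j$-settled at time $t_0$. Then the following hold up to time $N$.
\begin{itemize}
\item[(a)] The model is $j$-safe at all times $t\ge t_0$.
\item[(b)] If $I=(j,k]$ has size at most $\beta n$, and $D_I\le\eps$ at some time $t_1\ge t_0$, then the model is $k$-settled at time $t_1+t_*$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:exposed} and~\ref{lem:contract}, a $j$-safe model is $([j],b)$-contracting, and $(\{i\},\eps)$-contracting for each $i\le j$. So (a) follows from \eqref{eq:regular} by induction on $t$. For $t\ge t_0+t_*$, the same inequality gives $D_{[j]}^{(t)}\le b+\eps$ and $d_i^{(t)}\le2\eps$ for $i\le j$.

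For (b) it remains to show that $D_I\le2\eps$ from time $t_1$ on. In a $j$-safe model with $D_I\le2\eps$, all positions of $I$ are exposed. For \bval this is Lemma~\ref{lem:exposed}. Its proof also applies to \los, because the prefix $y$ chosen there is now all ones, as Lemma~\ref{lem:select}(b) requires. Such a model is therefore $(I,\eps)$-contracting, and the claim follows from \eqref{eq:regular} by induction.
\end{proof}

\subsection{Growth of exposed marginals}\label{sec:growth}

The next lemma plays the role of the multiplicative up-drift theorem of Doerr and K\"otzing \cite{updrift}. We prove it with a potential that is a mixture of exponentials, which handles all $\eta$ and $\mu$ at once.

\begin{lemma}\label{lem:growth}
Start from any model, and let $\emptyset\ne J\subseteq[n]$. Let $\tau$ be a stopping time such that, at all times $t<\tau$, we have $W_J\le1-\eps$ and all positions in $J$ are exposed. Then
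\[
\E[\tau]=\Oh\bigg(\frac1\eta\Big(1+\Big(\ln\frac1{W_J^{(0)}}\Big)^{\!+}+\frac n{|J|K}\Big)\bigg).
\]
\end{lemma}
\begin{proof}
Consider a time before $\tau$, and write $W:=W_J$. Let $V$ count the ones of a sample in $J$. Then $\E V^2\le W+W^2\le2W$. As $m_i\ge\eps p_i$ on $J$, we also have $\E_AV\ge W(1+\eps\chi(Y))$. For $0<\theta\le\theta_0:=\beta\eps$ we claim that
\[
\E_Ae^{-\theta V}\le\exp\big(-\theta W(1+\eps\chi(Y))+\theta^2W/(6\eps)\big).
\]
If $\chi(Y)>0$, then $A>6\eps$, so $\E_AV^2\le2W/(6\eps)$, and the claim follows from $e^{-y}\le1-y+y^2/2$. If $\chi(Y)=0$, then Lemma~\ref{lem:select}(a) gives $\E_Ae^{-\theta V}\le\E e^{-\theta V}\le1-\theta W+\theta^2W$, which suffices.

Let $S$ be the total of $V$ over the selected samples. Conditional independence, \eqref{eq:kappa} and Lemma~\ref{lem:cutoff} with parameter $\theta\eps W$ give
\[
\E e^{-\theta S}\le\exp\big(-\theta\mu W(1+2\beta-\theta/\eps)\big)\le e^{-\theta\mu W(1+\beta)}.
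\]
Put $z:=KW$ and $\tilde z:=K\sum_{i\in J}\tilde p_i=(1-\eta)z+S$. Since $\mu W=\eta z$, we obtain $\E e^{-\theta\tilde z}\le e^{-\theta(1+\beta\eta)z}$. Consequently the positive decreasing function
\[
F(z):=\int_{1/K}^{\theta_0}e^{-\theta z}\,\frac{d\theta}\theta+\frac{n}{\theta_0|J|K}\,e^{-\theta_0z}
\]
satisfies $\E F(\tilde z)\le F((1+\beta\eta)z)$. For $|J|K/n\le w\le2K$,
\[
-wF'(w)=e^{-w/K}+\Big(\frac{nw}{|J|K}-1\Big)e^{-\theta_0w}\ge e^{-2}.
\]
The margins ensure that $|J|K/n\le z\le K$. Hence $F(z)-\E F(\tilde z)\ge e^{-2}\ln(1+\beta\eta)=\Omega(\eta)$.

Take as potential $F(KW_J)$ before $\tau$, and $0$ from $\tau$ on. If the next time is still before $\tau$, then no marginal in $J$ has been cut at the upper border, so $KW_J'\ge\tilde z$. In every case, the new potential is at most $F(\tilde z)$. If $\tau>0$, the initial potential is at most
\[
\int_{W_J^{(0)}}^\infty e^{-u}\,\frac{du}u+\frac n{\theta_0|J|K}\le1+\ln\frac1{W_J^{(0)}}+\frac n{\theta_0|J|K}.
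\]
Additive drift completes the proof.
\end{proof}

For the analysis we divide a run into \emph{attempts}. Split $[n]$ into consecutive blocks of size at most $\beta n$. An attempt starts from an arbitrary model and treats the blocks from left to right. For the block $I=(j,k]$ there is a \emph{search}, which finishes at a stopping time at which $D_I\le\eps$, and then a pause of $t_*$ generations. After the last block, the attempt waits until the optimum is sampled.

The attempt is \emph{aborted} as soon as the model fails to be $j$-safe during the search for $(j,k]$, or fails to be $n$-safe during the final wait. A new attempt then begins from the current model. Every model is $0$-settled. So by Lemma~\ref{lem:stable}, no abort occurs up to time $N$ in a regular run. Section~\ref{sec:bv} adds one more reason to abort, with the same property.

\begin{lemma}\label{lem:attempt}
Suppose that, from every initial model, the searches and pauses of an attempt take at most $\ell$ generations in expectation, where $1\le\ell=\Oh(n^2/\eta)$. Then an attempt is aborted with probability $\Oh(n^{-2})$. Moreover, from every initial model the optimum is sampled within $\Oh(\ell)$ generations in expectation.
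\end{lemma}
\begin{proof}
An $n$-safe model has $q_n=\Omega(1)$ by Lemma~\ref{lem:exposed}, so the final wait has expected length $\Oh(1)$. An abort requires an irregular run or an attempt longer than $N$. By Lemma~\ref{lem:regular} and Markov's inequality, this has probability at most $n^{-2}+\Oh(\ell/N)=\Oh(n^{-2})$. These bounds hold for each attempt given the past. The expected number of attempts is thus at most $2$, and each has conditional expected length $\Oh(\ell)$.
\end{proof}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), and let $\eta\in(0,1]$ be arbitrary. The PBIL with margins has expected optimisation time $\Oh(n^2+nK\log K)$ on \los. There is a constant $c_2$ such that the expected optimisation time is $\Oh(nK)$ whenever $K\ge c_2n\ln\ln n$.
\end{theorem}
\begin{proof}
We use blocks of size one. The search for $\{j\}$ finishes as soon as $d_j\le\eps$.

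\step{1} \emph{The general bound.} While the search for $\{j\}$ lasts, position $j$ is exposed by Lemma~\ref{lem:exposed}. Let $\tau_j$ be the time at which this search begins, and let $\Delta_j$ be the length of the search and its pause. After an abort, the remaining $\Delta_j$ are $0$ and the remaining $\tau_j$ equal the time of the abort. Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:stage}
e_j:=\E[\Delta_j\mid\mathcal F_{\tau_j}]=\Oh\Big(\frac1\eta\Big(1+\ln\frac1{p_j^{(\tau_j)}}+\frac nK\Big)\Big).
\end{equation}
Since $p_j\ge1/n$, Lemma~\ref{lem:attempt} bounds the expected number of generations by $\Oh(\frac n\eta(\ln n+n/K))$, from every initial model. This amounts to $\Oh(nK\log n+n^2)$ evaluations. If $K\ge\sqrt n$, then $\log n=\Oh(\log K)$, and otherwise $nK\log n=\Oh(n^2)$. The first claim follows.

From now on let $K\ge n$, and consider the first attempt. By \eqref{eq:stage}, there is a constant $C_0$ such that $e_j\le C_0(\ln n)/\eta$ always, and $e_j\le C_0/\eta$ if $p_j^{(\tau_j)}\ge1/4$. Put
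\[
C_1:=2C_0+1,\qquad t_1:=\lfloor C_1n/\eta\rfloor,\qquad\theta:=24\ln\ln n,\qquad c_2:=24C_1 ,
\]
and assume $K\ge c_2n\ln\ln n=C_1\theta n$.

\step{2} \emph{Few marginals fall below $1/4$.} This is an estimate of the kind proved by Doerr and Zheng \cite{DZ}. Given $A$, the number of selected ones at position $i$ is $\Bin(\mu,p_i+s_i(A))$ with $s_i(A)\ge0$. Hoeffding's lemma gives $\E e^{-\theta\tilde p_i}\le\rho\,e^{-\theta p_i}$, where $\rho:=\exp(\theta^2\eta/(8K))$. By \eqref{eq:clip}, the borders increase $e^{-\theta\tilde p_i}$ by at most $(\theta\eta/n)e^{-\theta/2}$. Therefore
\[
\rho^{-t}e^{-\theta p_i^{(t)}}+(t_1-t)\frac{\theta\eta}ne^{-\theta/2},\qquad0\le t\le t_1,
\]
is a non-negative supermartingale. Its initial value is at most $(1+C_1\theta)e^{-\theta/2}$. As $\rho^{t_1}\le e^{\theta/8}$, it exceeds $e^{-3\theta/8}$ whenever $p_i^{(t)}<1/4$. By Ville's inequality, this happens by time $t_1$ with probability at most $(1+C_1\theta)e^{-\theta/8}\le(\ln n)^{-2}$. By Markov's inequality, with probability at least $1-1/\ln n$, at most $n/\ln n$ marginals fall below $1/4$ by time $t_1$.

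\step{3} \emph{Concentration.} At any moment of a search, its expected remaining length is $u=\Oh((\ln n)/\eta)$ at most, by Lemma~\ref{lem:growth}. Its length $\tau$ thus satisfies $\E\tau^2\le2\E\sum_{t<\tau}(\tau-t)\le2u^2$. Hence $\E\Delta_j^2=\Oh((\ln n)^2/\eta^2)$. By Kolmogorov's inequality, with probability $1-\Oh((\ln n)^2/n)$,
\[
\sum_{i\le j}(\Delta_i-e_i)\le n/\eta\qquad\text{for all }j\le n .
\]

\step{4} \emph{The bound for large $K$.} Suppose that the events of Steps 2 and 3 hold and that the attempt is not aborted. If $\tau_j\le t_1$, then
\[
\sum_{i\le j}\Delta_i\le n\cdot\frac{C_0}\eta+\frac n{\ln n}\cdot\frac{C_0\ln n}\eta+\frac n\eta=\frac{C_1n}\eta .
\]
By induction on $j$, all searches and pauses are over by time $t_1$. The final wait exceeds $n$ generations with probability $\Oh(1/n)$. So the optimum is sampled by time $t_1+n$ with probability $1-\Oh(1/\ln n)$. Otherwise, Step 1 bounds the expected remaining time by $\Oh(n(\ln n)/\eta)$ generations. In total we need $\Oh(n/\eta)$ generations, or $\Oh(nK)$ evaluations, in expectation.
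\end{proof}

\subsection{Lower bounds}

In this subsection we assume only (A1).

\begin{lemma}\label{lem:linear}
Let $K\le e^{n/10}$ and $n_0:=\lfloor n/2\rfloor$. On both functions, $\sigma_{n_0}\ge n/(40R\eta)$ with probability at least $1/6-o(1)$. On this event, $T\ge nK/(40R)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:select}(c), Lemma~\ref{lem:cutoff} and \eqref{eq:clip}, the expected increase of $W_{[n_0]}$ in one generation is at most $\eta(R+1)\le2R\eta$. Let $t_0:=\lfloor n_0/(16R\eta)\rfloor$. Then $W_{[n_0]}^{(t)}+2R\eta(t_0-t)$, for $t\le t_0$, is a non-negative supermartingale with initial value at most $5n_0/8$. With probability at least $1/6$, it stays below $3n_0/4$.

A model with $W_{[n_0]}\le3n_0/4$ has $q_{n_0}\le(3/4)^{n_0}$ by the AM--GM inequality. The probability that such a model produces $n_0$ leading ones by generation $t_0$ is at most $\lambda(t_0+1)(3/4)^{n_0}=\Oh(nK(3/4)^{n/2})=o(1)$. Finally, $t_0+1\ge n/(40R\eta)$.
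\end{proof}

A marginal that has not yet influenced selection follows the \emph{neutral chain}. This chain starts at $X_0=1/2$, and $X_{t+1}$ is obtained by cutting $(1-\eta)X_t+\Bin(\mu,X_t)/K$ to $[1/n,1-1/n]$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:neutral}
There are constants $c',C'>0$ such that, for every $t\ge n/(40R\eta)$,
\begin{itemize}
\item[(a)] if $K\le n/\ln n$, then $\Pr(X_t\le\min\{1/2,C'/K\})\ge c'$;
\item[(b)] if $n/\ln n<K\le n\ln n$, then $\Pr(X_t\le n^{-1/3})\ge c'e^{-4K/(\eta t)}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume (A1), let $\eta\in(0,1]$ be arbitrary, and put $c_1:=1/(1600R)$. With probability at least $1/7$, and hence in expectation, the optimisation time of the PBIL with margins on \los is $\Omega(nK)$ if $K\le e^{n/10}$, and $\Omega(n^2+nK\log K)$ if $K\le c_1n\ln\ln n$.
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:linear}. For the second, we work on the event $\sigma_{n_0}\ge n/(40R\eta)$ and show that the bound holds with conditional probability $1-o(1)$.

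\step{1} \emph{Unseen marginals are independent.} We use deferred decisions, as in \cite{LN19}. Generate each bit by comparing its marginal with its own independent uniform variable. Fix $i$, and condition on all tie-breakers and on all uniform variables that belong to positions in $[i]$. Before generation $\sigma_i$, every sample has a zero in $[i]$. So the conditioning determines which samples are selected in those generations, and it determines $\sigma_0,\dots,\sigma_i$. The variables of the other positions remain independent and uniform.

Therefore the marginals $p_k^{(\sigma_i)}$ with $k>i$ are conditionally independent, each with the law of $X_t$ for $t=\sigma_i$. Also, in every generation, the bits beyond $i$ are still sampled according to their marginals. The estimates for a fixed $i\ge n_0$ below are made under this conditioning. They thus also hold given $\sigma_0,\dots,\sigma_i$.

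\step{2} \emph{The case $K\le n/\ln n$.} With probability at least $c'$, we have $p_{i+1}^{(\sigma_i)}\le\min\{1/2,C'/K\}$. As long as no one is sampled at position $i+1$, its marginal $s$ generations later is at most $1/2$ and at most $(1-\eta)^sC'/K+1/n$. Since $\lambda\le n$, these values sum to at most $C'/\mu+2/\lambda$ over $\lceil n/\lambda\rceil$ generations. Using $1-p\ge e^{-2p}$ for $p\le1/2$, no one is sampled there in this period with probability at least $e^{-2C'R-4}$.

So $\sigma_{i+1}-\sigma_i\ge n/\lambda$ with conditional probability $\Omega(1)$. With probability $1-o(1)$ this occurs for $\Omega(n)$ indices $i$. Then $T=\Omega(n^2)$, which is the claim in this range.

\step{3} \emph{Delays for $K>n/\ln n$.} Let $J:=(i,i+5]$. By Step 1 and Lemma~\ref{lem:neutral}(b), we have $W_J\le5n^{-1/3}$ at time $\sigma_i$ with probability $\Omega(e^{-20K/(\eta\sigma_i)})$. Suppose that this happens.

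In one generation, $W_J$ increases by at most $1/K$ times the number of ones in $J$ among all $\lambda$ samples. Thus $\E W_J'\le(1+R\eta)W_J$. Let $s_0:=\lfloor(\ln n)/(24R\eta)\rfloor$. By Ville's inequality, $W_J$ exceeds $n^{-1/4}$ within $s_0$ generations with probability at most $5n^{-1/24}$. While $W_J\le n^{-1/4}$, a sample is all ones on $J$ with probability at most $n^{-5/4}$. The number of samples in question is $\lambda(s_0+1)=\Oh(n\ln^2n)$, so with probability $1-o(1)$ none of them is all ones on $J$. Call the event $\sigma_{i+5}-\sigma_i\ge(\ln n)/(24R\eta)$ a \emph{delay}. We have shown that
\begin{equation}\label{eq:delay}
\Pr(\text{delay at }i\mid\sigma_0,\dots,\sigma_i)=\Omega\big(e^{-20K/(\eta\sigma_i)}\big).
\end{equation}

\step{4} \emph{Delays cause further delays.} Consider $2\lfloor n/20\rfloor$ consecutive groups of five positions, starting after $n_0$. Since $\eta\sigma_i\ge n/(40R)$ and $K\le c_1n\ln\ln n$, the probability in \eqref{eq:delay} is $\Omega((\ln n)^{-1/2})$. With probability $1-o(1)$, the first half of the groups produces $\Omega(n/\sqrt{\ln n})$ delays. After that, $\eta\sigma_i=\Omega(n\sqrt{\ln n})\ge K$.

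In the second half, the probability in \eqref{eq:delay} is therefore $\Omega(1)$. With probability $1-o(1)$ there are $\Omega(n)$ delays. Hence $\sigma_n=\Omega(n(\ln n)/\eta)$ and $T=\Omega(nK\log n)$. In the present range this is $\Omega(n^2+nK\log K)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the first two rows of the table in the introduction. They show that the runtime is not monotone in $K$. It is $\Theta(n^2)$ for $c\ln n\le K\le n/\ln n$, rises to $\Theta(n^2\log n)$ at $K=n$, and is only $\Theta(n^2\log\log n)$ at $K=c_2n\ln\ln n$. A harmful middle range of a different origin is known for the compact GA on \textsc{OneMax} \cite{LSW}.

\begin{corollary}
The bound \eqref{eq:conj} for the UMDA on \los holds neither in expectation nor with high probability.
\end{corollary}
\begin{proof}
Take any integer constant $R\ge2$, and let $\eta=1$, $\mu=\lfloor c_1n\ln\ln n\rfloor$ and $\lambda=R\mu$. Then \eqref{eq:conj} is $\Oh(n\lambda(\ln n)^{1-c_1})$. By Theorem~\ref{thm:lower}, $T=\Omega(n\lambda\ln n)$ with probability at least $1/7$.
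\end{proof}

The factor $e^{-\mu/n}$ in \eqref{eq:conj} estimates the fraction of marginals that drift to the lower border within $\Oh(n)$ generations. Step 4 shows why this is too optimistic: repairing these marginals lengthens the run, and in the longer run many more of them drift there.

\section{Runtime Analysis of the PBIL on \bval}\label{sec:bv}

On \los, a marginal near zero hides all later positions from selection. On \bval it does not, because almost all samples agree at that position (Lemma~\ref{lem:exposed}). Many low marginals are then exposed together, and we only have to wait until their \emph{sum} has grown. To exploit this we use blocks of linear size, in the spirit of the analysis of the $(1+1)$~EA by Droste, Jansen and Wegener \cite{DJW}, which distinguishes the two halves of the string.

The search for a block $I=(j,k]$ with $|I|\le\beta n$ is a sequence of moves. Before each move, let $J:=\{i\in I:p_i\le1/2\}$ and $L:=I\setminus J$.
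\begin{itemize}
\item If $M_I>\eps$, the move is a single \emph{busy generation}.
\item If $M_I\le\eps$ and $J=\emptyset$, then $D_I\le\eps$ and the search finishes.
\item If $M_I\le\eps$ and $J\ne\emptyset$, the move is a \emph{growth phase of order $|J|$}. The sets $J$ and $L$ stay fixed, and the phase lasts until $W_J>4\eps$. The attempt is aborted if $D_L>2\eps$ at any time of the phase, including its end.
\end{itemize}
As before, the attempt is also aborted if the model ceases to be $j$-safe.

While a growth phase lasts, $M_I\le W_J+D_L\le6\eps$. By Lemmas~\ref{lem:exposed} and~\ref{lem:contract}(b), all positions in $I$ are then exposed and the model is $(L,\eps)$-contracting. The phase starts with $D_L\le\eps$. So \eqref{eq:regular} shows that the new abort rule is never triggered up to time $N$ in a regular run, and Lemma~\ref{lem:attempt} still applies.

\begin{lemma}\label{lem:block}
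Assume (A1)--(A3). On \bval, the search for a block takes $\Oh(n/\eta)$ generations in expectation, from any model.
\end{lemma}
\begin{proof}
We observe the potential $\Phi:=D_I$ between moves, and set it to $0$ after an abort.

In a busy generation, take the shortest initial segment of $I$ on which the $m_i$ sum to more than $\eps$. All its positions are exposed by Lemma~\ref{lem:exposed}. Hence $\sum_{i\in I}\E s_i(A)\ge\kappa\eps=2\beta$. By \eqref{eq:clip} and $|I|\le\beta n$, the potential decreases by at least $\beta\eta$ in expectation.

A growth phase of order $r$ starts with $\Phi=r-W_J+D_L\in[r-\eps,r+\eps]$. It ends with $\Phi\le r-4\eps+2\eps$ or with $\Phi=0$. So it always decreases the potential by at least $\eps$.

By additive drift, the expected number of busy generations is at most $n/(\beta\eta)$. Let $G_r$ be the number of growth phases of order $r$. When the first phase of order at most $r$ begins, $\Phi\le2r$. Additive drift from that moment gives
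\begin{equation}\label{eq:count}
\E[G_1+\dots+G_r]\le2r/\eps\qquad\text{for all }r\in[n].
\end{equation}
A phase of order $r$ starts with $W_J\ge r/n$. By Lemma~\ref{lem:growth}, its expected length given the past is $\Oh(w_r/\eta)$, where
\[
w_r:=1+\ln\frac nr+\frac n{rK}.
\]
The $w_r$ are positive and decreasing. Summation by parts, \eqref{eq:count} and (A3) yield
\[
\sum_{r=1}^nw_r\,\E[G_r]\le\frac2\eps\sum_{r=1}^nw_r=\Oh\Big(n+\frac{n\ln n}K\Big)=\Oh(n).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:binval}
Assume (A1)--(A3), and let $\eta\in(0,1]$ be arbitrary. The PBIL with margins has expected optimisation time $\Oh(nK)$ on \bval. If $K\le e^{n/10}$, the expected optimisation time is $\Theta(nK)$.
\end{theorem}
\begin{proof}
Split $[n]$ into $\Oh(1)$ blocks of size at most $\beta n$. By Lemma~\ref{lem:block} and $t_*=\Oh(1/\eta)$, we may apply Lemma~\ref{lem:attempt} with $\ell=\Oh(n/\eta)$. This gives $\Oh(n\lambda/\eta)=\Oh(nK)$ evaluations. The lower bound is Lemma~\ref{lem:linear}.
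\end{proof}

For example, take the UMDA with $\mu=\lceil c\ln n\rceil$ and $\lambda=3\mu$, or the PBIL with $\mu=1$, $\lambda=4$ and $\eta=1/(c\ln n)$. Each of them needs $\Theta(n\log n)$ expected evaluations on \bval and $\Theta(n^2)$ on \los.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3), the bounds for the PBIL on both functions depend on its three parameters only through $K=\mu/\eta$. On \los, the bound of Lehre and Nguyen extends to all smoothing parameters when $\lambda$ is replaced by $K$. It is tight up to $K=c_1n\ln\ln n$, and too large by a factor $\log K$ from $K=c_2n\ln\ln n$ onwards. On \bval, neither its quadratic term nor its logarithmic factor is needed.

Three questions remain open. For $K$ between $c_1n\ln\ln n$ and $c_2n\ln\ln n$, our bounds on \los differ by a factor $\log n$, and we have not shown that the drop occurs at a single constant. We have not treated unbounded ratios $\lambda/\mu$, which \cite{DK} covers for the UMDA with large $\mu$. Finally, the threshold in (A2) cannot be lowered for $\eta=1$ on \los \cite{LN19}, but weaker selection may suffice when $\eta$ is very small.

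\section*{Appendix}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:neutral}}]
We iterate a Laplace transform, as is usual for critical branching processes, after a change of variable that absorbs the border. The neutral chain is symmetric under $x\mapsto1-x$. So $\hat X_t:=\min\{X_t,1-X_t\}$ is a Markov chain, and $\Pr(X_t\le y)\ge\frac12\Pr(\hat X_t\le y)$ for every $y$.

\step{1} \emph{The change of variable.} In case (a), let $y_0:=1/n$ and $\psi(y):=(y-1/n)^+$. In case (b), let $y_0:=n^{-1/2}$ and
\[
\psi(y):=\int_0^y\min\Big\{1,\frac{2(\ln(nw))^+}{\ln n}\Big\}\,dw .
\]
In both cases $\psi$ is convex and non-decreasing, vanishes on $[0,1/n]$, and satisfies $y-y_0\le\psi(y)\le y$. Let $x\in[1/n,1/2]$ and $u\in[0,1/4]$. Put $Z:=(1-\eta)x+B/K$, and write $\E^u$ for expectation when $B\sim\Bin(\mu,(1-u)x)$. We claim that
\begin{equation}\label{eq:psi}
\E^u\psi(Z)\le(1-\eta u)\psi(x)+\frac{2\eta}{K\ln n}.
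\end{equation}

In case (a), $\psi(Z)\le(1-\eta)\psi(x)+B/K$ and $\E^u[B/K]=\eta(1-u)(\psi(x)+1/n)$. The claim follows from $K\ln n\le n$.

In case (b), $Z$ has mean $m=(1-\eta u)x$ and variance at most $\eta m/K$. The function $\frac2{\ln n}y\ln y-\psi(y)$ is convex. Jensen's inequality and $\ln y\le y-1$ give
\[
\E^u\psi(Z)-\psi(m)\le\frac2{\ln n}\,\E^u\Big[Z\ln\frac Zm\Big]\le\frac2{\ln n}\cdot\frac{\operatorname{Var}Z}m\le\frac{2\eta}{K\ln n}.
\]
Moreover $\psi(m)\le(1-\eta u)\psi(x)$, since $\psi$ is convex and $\psi(0)=0$. This proves \eqref{eq:psi}.

\step{2} \emph{One generation.} If $X_s=x\le1/2$, then $\psi(\hat X_{s+1})\le\psi(X_{s+1})\le\psi(Z)$, where now $B\sim\Bin(\mu,x)$. The relative entropy of $\Bin(\mu,(1-u)x)$ with respect to $\Bin(\mu,x)$ is at most
\[
\frac{\mu(ux)^2}{x(1-x)}\le2\mu u^2(\psi(x)+y_0).
\]
A change of measure and Jensen's inequality therefore give
\[
\ln\E^0e^{-\theta\psi(Z)}\ge-\theta\,\E^u\psi(Z)-2\mu u^2(\psi(x)+y_0).
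\]
For $0<\theta\le K$, choose $u:=\theta/(4K)$ and put $\theta^-:=\theta-\eta\theta^2/(8K)$. With \eqref{eq:psi} we obtain
\begin{equation}\label{eq:laplace}
\ln\E\big[e^{-\theta\psi(\hat X_{s+1})}\mid\hat X_s\big]\ge-\theta^-\psi(\hat X_s)-(\theta-\theta^-)y_0-\frac{2\eta\theta}{K\ln n}.
\end{equation}

\step{3} \emph{Iteration.} Let $\theta_0:=K$ in case (a) and $\theta_0:=\sqrt n$ in case (b). Then $\theta_0\le K$ and $\theta_0y_0\le1$. Define $\theta_{s+1}:=\theta_s^-$. We have $1/\theta_{s+1}\ge1/\theta_s+\eta/(8K)$, and hence $\theta_s\le8K/(\eta(s+1))$. Apply \eqref{eq:laplace} backwards from time $t$ for $t':=\min\{t,\lceil K/\eta\rceil\}$ generations. Using $\psi(\hat X)\le1/2$ and $t'\le K^2+1\le n^3$, we get
\[
\ln\E e^{-\theta_0\psi(\hat X_t)}\ge-\frac{\theta_{t'}}2-\theta_0y_0-\frac{16H_{t'}}{\ln n}\ge-\frac{4K}{\eta t}-\Oh(1).
\]
Thus there is a constant $c''>0$ such that, for all $z>0$,
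\[
\Pr\big(\hat X_t\le y_0+z/\theta_0\big)\ge\Pr\big(\theta_0\psi(\hat X_t)\le z\big)\ge c''e^{-4K/(\eta t)}-e^{-z}.
\]
In case (a) we have $\eta t\ge K$. A large constant $z$ gives the claim with $C'=z+1$, since $\hat X_t\le1/2$ always. In case (b), take $z=n^{1/6}-1$, so that $y_0+z/\theta_0=n^{-1/3}$. The term $e^{-z}$ is then negligible, because $K/(\eta t)=\Oh(\ln n)$.
\end{proof}

\end{document}
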